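# Exact tail conditions for bootstrap tests of almost goodness-of-fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost goodness-of-fit test of Baíllo and Cárcamo uses the $L^p$-distance between the empirical distribution function and a fitted parametric model. Its theory assumes $\int_0^\infty P(|X|>t)^{p/2}dt<\infty$, the condition for convergence of the empirical process in $L^p$. We determine what the test statistic itself requires. For $1<p<\infty$ we give necessary and sufficient conditions for tightness, for a centred normal limit, and for bootstrap consistency, both in probability and almost surely. The bootstrap has a non-random limit in probability exactly when the statistic has a centred normal limit. If the model has lighter tails than the data, the exact condition is $\int_0^\infty t\,P(|X|>t)^{2p-1}dt<\infty$, so the critical tail index falls from $2/p$ to $2/(2p-1)$. For $p=1$ we characterize tightness and the validity of the limit law, for an arbitrary contact set.

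*Keywords:* Bootstrap; Cramér distance; Equivalence test; Estimated parameters; Heavy tails; Wasserstein distance.

## 1 Introduction and motivation

An equivalence test places the adequacy of a model in the alternative, so that rejection is evidence in its favour; see Munk and Czado (1998). Baíllo and Cárcamo (2024), henceforth [BC], developed such a test for a general parametric family $\{G(\theta)\}$. Let $F$ be the distribution function (cdf) of $X$, and let $G=G(\theta_F)$ be the member of the family targeted by an estimator $\hat\theta_n$. The *almost goodness-of-fit* (AGoF) problem is
$$H_0:\|F-G\|_p\ge\epsilon\qquad\text{against}\qquad H_1:\|F-G\|_p<\epsilon ,$$
where $\epsilon>0$ and the norm is that of $L^p=L^p(\mathbb R,dt)$.

Write $F_n$ for the empirical cdf of an i.i.d. sample $X_1,\dots,X_n$, put $\hat G_n=G(\hat\theta_n)$, and let stars denote Efron's bootstrap. The test rests on
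$$T_n=\sqrt n\big(\|F_n-\hat G_n\|_p-\|F-G\|_p\big),\qquad T_n^*=\sqrt n\big(\|F_n^*-\hat G_n^*\|_p-\|F_n-\hat G_n\|_p\big).$$
Theorem 2 of [BC] gives the limit of $T_n$ when
$$\int_0^\infty P(|X|>t)^{p/2}\,dt<\infty .\tag{1}$$
Their bootstrap results assume (1) for $p<2$ and $E|X|^{2/p}<\infty$ for $p\ge2$. Their Theorem 1 shows that (1) is equivalent to weak convergence of the underlying process in $L^p$, so the delta method in that space cannot go further.

We replace (1) by conditions that are necessary as well as sufficient, with no smoothness or regular variation assumed of $F$. In general they involve both $F$ and $G$. When the model has lighter tails than the data, they reduce to the following.

| Conclusion | Necessary and sufficient condition |
|---|---|
| Limit law of $T_n$, $p\ge1$ | $\int_0^\infty t\,P(\lvert X\rvert>t)^{2p-1}dt<\infty$ |
| Bootstrap consistency in probability, $p>1$ | the same condition |
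| Almost sure bootstrap consistency, $p>1$ | $E\lvert X\rvert^{2/(2p-1)}<\infty$ |

For $p=2$, for example, a moment of order $2/3$ replaces the finite mean required by (1).

The closest earlier results concern a degenerate model. If $X\ge0$ and $G$ is the point mass at zero, then $\|F_n-G\|_p^p$ is an L-statistic, and exact conditions for normality of L-statistics go back to Mason and Shorack (1992). For $p=2$ the same functional is twice the area under the integrated quantile function. Beare and Kaji (2026) characterize tightness of that area, obtain the exponent $2/3$, and prove bootstrap consistency. They use a linear term plus a non-negative remainder, and compare two independent samples to prove necessity. We use both devices. The exponent $2/3$ also corresponds to the $4/3$-moment condition for U-statistics (Koroljuk and Borovskich, 1994). For a general model, finite variance of the linear term is no longer the only condition.

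For $p=1$ the distance is the Wasserstein distance, and del Barrio, Giné and Matrán (1999) treated $F=G$. For $F\ne G$, del Barrio et al. (2025) obtain a limit under second moments when the distance is centred at its expectation. To centre at the population distance they assume (1). Berthet and Fort (2019) assume smooth laws with more than two moments. Our converse results for the bootstrap are nonlinear counterparts of those of Giné and Zinn (1989) for the mean.

Section 2 introduces the conditions, Section 3 states the theorems, and Section 4 makes them explicit. All proofs are in the Appendix.

## 2 The AGoF statistic under heavy tails

### 2.1 The setting

Translate the line so that $0$ is a median of $F$. Let $I_x=[0,x)$ for $x\ge0$ and $I_x=[x,0)$ for $x<0$. Put
$$v(t)=P(t\in I_X)=\begin{cases}1-F(t),&t\ge0,\\ F(t),&t<0,\end{cases}$$
so that $v\le1/2$. Define $u$ from $G$ in the same way, and let $D=F-G$.

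Throughout, $1\le p<\infty$, $u,v\in L^p$ and $D\neq0$. The integrability says only that $\|F_n-G\|_p$ and $\|F-G\|_p$ are finite. The condition $D\ne0$ holds everywhere in $H_0$.

**Assumption 1.** There are a finite vector $\dot G$ of functions in $L^p$ and a vector function $l$, with $El(X)=0$ and $E|l(X)|^2<\infty$, such that $g_x=l(x)^T\dot G$ satisfies
$$\Big\|\sqrt n(\hat G_n-G)-n^{-1/2}\sum_{i\le n}g_{X_i}\Big\|_p\to0\quad\text{in probability}.$$

This follows from Assumptions 1 and 2 of [BC]. A fully specified model corresponds to $l=0$.

### 2.2 The tail conditions

Define
$$w=\frac{|D|^{p-1}\operatorname{sgn}D}{\|D\|_p^{p-1}},\qquad H(x)=\int_0^xw(t)\,dt,\qquad \varphi(x)=EH(X)-H(x)-\int wg_x .$$
Here $E|H(X)|\le\int|w|v\le\|v\|_p$. The first condition says that the influence function $\varphi$ has a finite variance $\sigma^2$:
$$EH(X)^2<\infty.\tag{C1}$$

For $p>1$ and $s>0$, put
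$$J_s(x)=s^{-3/2}\int_{I_x}\big(|D(t)|+1/s\big)^{p-2}dt .$$
The quantity $J_n(x)$ measures the nonlinear effect on $T_n$ of one observation at $x$. For $x\ne0$, $J_s(x)$ decreases continuously and strictly from $\infty$ to $0$ as $s$ grows; see (A.8). Let $\tau(x)$ be the solution of $J_{\tau(x)}(x)=1$, and let $\tau(0)=0$. For $p=2$, $\tau(x)=|x|^{2/3}$ whatever the model. The remaining conditions are
$$s\,P(\tau(X)>s)\to0\quad(s\to\infty),\tag{C2}$$
$$E\,\tau(X)<\infty.\tag{C3}$$

For $p=1$ the nonlinearity comes from points at which $F$ and $G$ nearly touch. Put $\mathcal C=\{D=0\}$ and
$$\delta_s=\min\big(v,\sqrt{v/s}\,\big),\qquad \beta_s(K)=\sqrt s\int_{\{0<|D|\le K\delta_s\}}\min(u,\delta_s).$$

## 3 Distances with estimated parameters

### 3.1 Asymptotic behaviour

A normal law is allowed to have variance zero.

**Theorem 1.** *Let $1<p<\infty$ and let Assumption 1 hold.*

*(a) $T_n$ is tight if and only if (C1) holds and $\sup_s sP(\tau(X)>s)<\infty$.*

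*(b) $T_n$ converges weakly to a centred normal law if and only if (C1) and (C2) hold. In that case*
$$T_n=n^{-1/2}\sum_{i\le n}\varphi(X_i)+o_P(1)\to_w N(0,\sigma^2).$$

For $p=1$, let $Z=1_{\{X\le\cdot\}}-F-g_X$. A centred random element $Y$ of $L^1(\mu)$ satisfies the central limit theorem if $\int(EY(t)^2)^{1/2}d\mu(t)<\infty$ (Ledoux and Talagrand, 1991, Chapter 10). Hence, if (C1) holds and $\int_{\mathcal C}\sqrt v<\infty$, the pair $(Z|_{\mathcal C},\varphi(X))$ satisfies it in $L^1(\mathcal C)\times\mathbb R$. Call the Gaussian limit $(\mathbb G,\mathcal N)$ and set
$$T=\int_{\mathcal C}|\mathbb G|+\mathcal N .$$
Under (1), this is the limit found in [BC].

**Theorem 2.** *Let $p=1$ and let Assumption 1 hold.*

*(a) $T_n$ is tight if and only if (C1) holds, $\int_{\mathcal C}\sqrt v<\infty$, and $\sup_n\beta_n(K)<\infty$ for every $K>0$.*

*(b) When $T_n$ is tight, $T_n\to_wT$ if and only if $\beta_n(K)\to0$ for every $K>0$.*

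### 3.2 Consistency of the bootstrap

Let $P^*$ and $E^*$ denote probability and expectation given the sample.

**Assumption 2.** In probability, under the joint law of sample and resample,
$$\Big\|\sqrt n(\hat G_n^*-\hat G_n)-n^{-1/2}\sum_{i\le n}(g_{X_i^*}-g_{X_i})\Big\|_p\to0 .$$

This follows from Assumptions 1, 2 and 5 of [BC]. The next assumption is used only for the almost sure statement. Put $\kappa=\min(p,2)$.

**Assumption 3.** For almost every sample sequence, the convergence in Assumption 2 holds in $P^*$-probability, and $\|\hat G_n-G\|_p=o(n^{-1/(2\kappa)})$.

Assumption 3 asks slightly more of the estimator than [BC] do. For $p>1$ it follows from their Assumptions 1–5 if $\theta\mapsto G(\theta)-G$ is continuously differentiable into $L^p$ near $\theta_F$ and $\hat\theta_n$ obeys the law of the iterated logarithm.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Let $1<p<\infty$. The conditional law of $T_n^*$ converges weakly, in probability, to some non-random probability law if and only if (C1) and (C2) hold. The limit is then $N(0,\sigma^2)$.*

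*(b) Let $1<p<\infty$ and add Assumption 3. The conditional law of $T_n^*$ converges weakly, almost surely, to some non-random probability law if and only if (C1) and (C3) hold. The limit is again $N(0,\sigma^2)$.*

*(c) Let $p=1$. Suppose that $T_n\to_wT$ as in Theorem 2, and that almost surely $Z=0$ a.e. on $\mathcal C$, as happens when $\mathcal C$ is null. Then $T\sim N(0,\sigma^2)$, and the conditional law of $T_n^*$ converges to this law in probability.*

The first bootstrap rule of [BC] rejects $H_0$ when $\|F_n-\hat G_n\|_p-q_n^*/\sqrt n<\epsilon$, where $q_n^*$ is the conditional $\alpha$-quantile of $T_n^*$.

**Corollary 1.** *Suppose that the conditions of Theorem 3(a) or 3(c) hold, that $\sigma>0$, and that $0<\alpha<1$. The rejection probability of this rule tends to $0$, $\alpha$ or $1$ according as $\|D\|_p>\epsilon$, $\|D\|_p=\epsilon$ or $\|D\|_p<\epsilon$.*

## 4 Explicit conditions and examples

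Put
$$r=\frac2{2p-1},\qquad \Lambda(F)=\int|t|\,v(t)^{2p-1}dt,\qquad\Lambda(G)=\int|t|\,u(t)^{2p-1}dt .$$
If $E|X|^r<\infty$, then $\Lambda(F)<\infty$. Indeed, Markov's inequality bounds $|t|v^{2p-1}$ by a multiple of $|t|^{r-1}v$.

**Corollary 2.**

*(a) Let $p>1$ and $D(t)=O(|t|^{-r})$ as $|t|\to\infty$. Then $\tau(x)/|x|^r$ is bounded away from $0$ and $\infty$. Thus (C2) means $P(|X|>t)=o(t^{-r})$, and (C3) means $E|X|^r<\infty$.*

*(b) Let $p>1$ and $\Lambda(F)+\Lambda(G)<\infty$. Then (C1) and (C2) hold, and (C3) is equivalent to $E|X|^r<\infty$.*

*(c) Let $p\ge1$, and suppose that $u(t)\le c\,v(t)$ for some $c<1$ and all large $|t|$. If $\Lambda(F)<\infty$, the conditions for convergence in Theorem 1(b) or Theorem 2 hold. If $\Lambda(F)=\infty$, then (C1) fails.*

Parts (b) and (c) give the table in Section 1.

*Power tails.* Let $P(|X|>t)$ be of order $t^{-a}$, and let the tails of the model be no heavier. For $p>1$, condition (1) requires $a>2/p$, whereas $a>2/(2p-1)$ suffices here. For Cauchy data, the range $p>2$ becomes $p>3/2$, which includes the Cramér distance $p=2$.

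*Shared tails.* Let $p>1$ and let $F=G$ outside a bounded interval. Then $H$ is bounded, so (C1) always holds. If $P(|X|>t)$ is of exact order $t^{-r}$, then $T_n$ is tight but has no centred normal limit, and the bootstrap has no non-random limit. Hence (C2) does not follow from (C1).

*The Wasserstein distance.* For $p=1$ and a model with lighter tails as in (c), the limit law holds exactly when $EX^2<\infty$. This is strictly weaker than (1).

## 5 Discussion

For $p>1$, Theorems 1 and 3 give the exact range in which the root-$n$ normal approximation and the bootstrap are consistent. The procedure of [BC] needs no modification in this larger range.

For $p=1$, we prove only sufficient conditions for the bootstrap, and only in probability. All results are pointwise in $F$. We do not treat the second rule of [BC], which also requires convergence of the bootstrap variance.

## Appendix (Proofs)

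We write $A\lesssim B$ when $A\le CB$ with $C$ depending at most on $p$, $F$ and the model, and $A\asymp B$ when this holds in both directions.

Represent $X_i=F^{-1}(U_i)$ with independent uniform $U_i$. Let $N_n(t)=\#\{i\le n:t\in I_{X_i}\}$, and define $N_n^*$ from the resample. Put $\Delta_n=F_n-F$ and $\Delta_n^*=F_n^*-F_n$. For $t\ge0$, we have $t\in I_{X_i}$ if and only if $U_i>1-v(t)$, and
$$D=u-v,\qquad\Delta_n=v-N_n/n,\qquad F_n-G=u-N_n/n .$$
For $t<0$ these three identities hold with the opposite sign. Arguments given on the positive half-line carry over by reflection.

Let $f_n=F_n-\hat G_n-D$ and $f_n^*=F_n^*-\hat G_n^*-D$. The function $w$ has norm one in the dual of $L^p$. So Assumptions 1 and 2 give, respectively,
$$\begin{aligned}\sqrt n\int wf_n&=n^{-1/2}\sum_i\varphi(X_i)+o_P(1),\\ \sqrt n\int w(f_n^*-f_n)&=n^{-1/2}\sum_i\big(\varphi(X_i^*)-\varphi(X_i)\big)+o_P(1).\end{aligned}\tag{A.1}$$

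By Daniels (1945), the uniform empirical cdf exceeds $Ly$ at some $y$ with probability $1/L$, for $L>1$. Apply this to each tail, and then conditionally to the resample:
$$P(N_n\le Lnv\text{ everywhere})\ge1-2/L,\qquad P(N_n^*\le L^2nv\text{ everywhere})\ge1-4/L.\tag{A.2}$$
On the first event, $|\Delta_n|\le\min(Lv,\sup|\Delta_n|)$. Glivenko–Cantelli and dominated convergence therefore give $\|\Delta_n\|_p\to0$ in probability.

We also use the bootstrap central limit theorem of Bickel and Freedman (1981): if $\sigma^2<\infty$, the conditional law of the second normalized sum in (A.1) tends to $N(0,\sigma^2)$ almost surely. The next lemma collects standard facts.

**Lemma A.1.**

*(i) If $A_n\le B_n$ have the same weak limit, then $B_n-A_n\to0$ in probability.*

*(ii) If either normalized sum in (A.1) is tight, then (C1) holds.*

*(iii) Let $h\ge0$ be integrable, and let $E_t$ be jointly measurable events with $P(E_t)\ge c$ wherever $h(t)>0$. Then $\int h(t)1_{E_t}dt\ge\frac c2\int h$ with probability at least $c/2$.*

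*Proof.* (i) The non-negative variable $\arctan B_n-\arctan A_n$ has mean tending to zero, and both sequences are tight.

(ii) Suppose that (C1) fails. Then $\eta=\varphi(X_1)-\varphi(X_2)$ has $E\eta^2=\infty$. Let $\chi_n$ be the empirical characteristic function of the $\varphi(X_i)$. For $y\ne0$ and every $K$, the strong law for bounded U-statistics gives, almost surely,
$$\liminf_n n\big(1-|\chi_n(y/\sqrt n)|^2\big)\ge\tfrac12y^2E[\eta^2;|\eta|\le K].$$
Thus $E|\chi_n(y/\sqrt n)|^{2n}\to0$ for all $y\ne0$. This is the characteristic function of the difference of two conditionally independent copies of the bootstrap sum, so that sum is not tight. For the first sum, replace $\chi_n$ by the characteristic function of $\varphi(X)$.

(iii) If $\int h>0$, the ratio $\int h1_{E_t}/\int h$ lies in $[0,1]$ and has mean at least $c$. $\square$

### A.1 The remainder for $p>1$

Put $\nu=\max(p,2)$ and
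$$b(d,x)=x^2(|d|+|x|)^{p-2},\qquad b(0,0)=0,\qquad\varrho(f)=\int b(D,f).$$
Such shifted powers are familiar from the analysis of the $p$-Laplacian (Diening and Ettwein, 2008). Directly from the definition,
$$\lambda^\kappa b(d,x)\le b(d,\lambda x)\le\lambda^\nu b(d,x)\quad(\lambda\ge1),\tag{A.3}$$
$$b(d',x)\le(1+L)^{|p-2|}\,b(d,x)\quad\text{if }|d-d'|\le L|x|.\tag{A.4}$$
In particular, $b$ increases with $|x|$, and $b(d,x+y)\lesssim b(d,x)+b(d,y)$. Also,
$$|d+x|^p-|d|^p-p|d|^{p-1}\operatorname{sgn}(d)\,x\ \asymp\ b(d,x)\ \asymp\ |d+x|^p+|d-x|^p-2|d|^p.\tag{A.5}$$
For the first relation, homogeneity and symmetry reduce to $x=1$. The ratio of the two sides is then positive and continuous in $d$, and tends to $p(p-1)/2$ as $|d|\to\infty$. The second relation follows by adding the first for $x$ and $-x$.

Consequently, for $f\in L^p$,
$$0\le\|D+f\|_p^p-\|D\|_p^p-p\|D\|_p^{p-1}\int wf\lesssim\varrho(f).\tag{A.6}$$
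Using $b(d,x)\le|x|^p$ for $p\le2$, and Hölder's inequality for $p>2$, we get
$$\varrho(f)\lesssim\|f\|_p^\kappa\quad\text{if }\|f\|_p\le1.\tag{A.7}$$
Since $\kappa>1$, terms of norm $O_P(n^{-1/2})$ have $\sqrt n\varrho=o_P(1)$.

Finally, $J_s(x)=\sqrt s\int_{I_x}b(D,1/s)$. So (A.3) gives
$$\lambda^{\kappa-1/2}J_{\lambda s}(x)\le J_s(x)\le\lambda^{\nu-1/2}J_{\lambda s}(x)\quad(\lambda\ge1).\tag{A.8}$$
Hence $J_s(x)$ lies between $(\tau(x)/s)^{\kappa-1/2}$ and $(\tau(x)/s)^{\nu-1/2}$.

For $j\ge1$ define
$$A_j=\{2^{-j}<v\le2^{1-j}\},\qquad a_j=2^{j/2}\int_{A_j}b(D,2^{-j}).$$
Let $A_j^+$ and $a_j^+$ be the parts coming from $t\ge0$.

**Lemma A.2.** *The sequence $a_j$ is bounded if and only if $sP(\tau(X)>s)$ is bounded. It tends to zero if and only if (C2) holds. Under (C3), $\sum a_j^2<\infty$.*

*Proof.* Up to a null set, $\{v>2^{-j}\}$ is an interval with endpoints $x_j^-\le0\le x_j^+$. Put
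$$c_j=J_{2^j}(x_j^-)+J_{2^j}(x_j^+),\qquad t_j=2^{-j}\max_\pm\tau(x_j^\pm).$$
By (A.3),
$$a_j\le c_j\le\sum_{i\le j}2^{-(\kappa-1/2)(j-i)}a_i .$$
With (A.8), this shows that $a_j,c_j,t_j$ are bounded together and tend to zero together.

On each half-line $\tau$ increases with $|x|$. Therefore
$$P(\tau(X)>2^jt_j)\le2^{1-j},\qquad P(\tau(X)\ge2^jt_j)\ge2^{-j}.$$
If $Q$ is the decreasing rearrangement of $\tau(X)$, it follows that $Q(2^{1-j})\le2^jt_j\le Q(2^{-j-1})$ for $j\ge2$. Now $sP(\tau(X)>s)$ is bounded, or tends to zero, exactly when $yQ(y)$ does so as $y\downarrow0$. This proves both equivalences.

Under (C3), $Q$ is integrable, so $\sum t_j<\infty$. Eventually $a_j^2\lesssim t_j^{2\kappa-1}\le t_j$. $\square$

**Lemma A.3.** *If $sP(\tau(X)>s)$ is bounded, then $\sqrt n\varrho(\Delta_n)=O_P(1)$. Moreover,*
$$\sqrt n\,\big\{\varrho(\delta_n)+\varrho(\Delta_n)+E^*\varrho(\Delta_n^*)\big\}\to0$$
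*in probability under (C2), and almost surely under (C3).*

*Proof.* Let $m=2^k$ and $s_k=\sqrt m\,\varrho(\delta_m)$. On $A_j$ we have $\delta_m\lesssim2^{-j}2^{-(k-j)_+/2}$. By (A.3),
$$s_k\lesssim\sum_{j\le k}2^{-(\kappa-1)(k-j)/2}a_j+\sum_{j>k}2^{-(j-k)/2}a_j .$$
By Lemma A.2, under the three hypotheses $s_k$ is, respectively, bounded, convergent to zero, and square summable.

Let $M(t)=\max_{n\le m}|N_n(t)-nv(t)|$. For $m/2<n\le m$,
$$\sqrt n\varrho(\delta_n)\lesssim s_k,\qquad\sqrt n\varrho(\Delta_n)\lesssim\sqrt m\varrho(M/m).$$

On $\{v>1/m\}$, the inequalities of Doob and Rosenthal give $EM^{2\nu}\lesssim(mv)^\nu$. There we also have $b(D,M/m)\le(1+M/\sqrt{mv})^\nu b(D,\delta_m)$. By Minkowski's inequality,
$$V_k=\sqrt m\int_{\{v>1/m\}}b(D,M/m)\quad\text{satisfies}\quad EV_k^2\lesssim s_k^2 .$$

On $\{v\le1/m\}$ we have $M/m\le\delta_m+N_m/m$. Let $L_k$ count the $i\le m$ for which $I_{X_i}$ meets this set. The events $\{t\in I_X\}$ are nested on each half-line, so $L_k$ is binomial with mean at most $2$. On this set $N_m\le L_k$. Moreover, $N_m$ vanishes outside the two intervals $I_x$ belonging to the sample maximum and minimum. With $W_k=\max_{i\le m}J_m(X_i)$, we obtain
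$$\max_{m/2<n\le m}\sqrt n\varrho(\Delta_n)\lesssim s_k+V_k+L_k^\nu W_k.\tag{A.9}$$
Since $P(\max_{i\le m}\tau(X_i)>ym)\le mP(\tau(X)>ym)$, (A.8) shows that $W_k$ is $O_P(1)$ under the first hypothesis and $o_P(1)$ under (C2). This proves the corresponding assertions about $\Delta_n$.

Under (C3), $\sum EV_k^2<\infty$ and $\sum P(W_k>1)\le\sum2^kP(\tau(X)>2^k)<\infty$. Next, bound $(W_k\wedge1)^2$ by $\sum_i(J_m(X_i)\wedge1)^2$. In the $i$th term, bound $L_k$ by one plus the count without $X_i$, which is independent of $X_i$. This gives
$$\sum_kE\big[L_k^{2\nu}(W_k\wedge1)^2\big]\lesssim\sum_k2^kE\big[\min(1,2^{-k}\tau(X))^{2\kappa-1}\big]\lesssim E\tau(X),$$
because $2\kappa-1>1$. So the right side of (A.9) tends to zero almost surely.

Given the sample, $N_n^*(t)$ is binomial with integer mean $N_n(t)$. Hence $E^*|N_n^*-N_n|^\nu\lesssim N_n^{\nu/2}$, and (A.3) gives $E^*b(D,\Delta_n^*)\lesssim b(D,\sqrt{N_n}/n)$. Separating $nv\le1$ from $nv>1$, we see that $\sqrt{N_n}\le|N_n-nv|+n\delta_n$. Thus $E^*\varrho(\Delta_n^*)\lesssim\varrho(\Delta_n)+\varrho(\delta_n)$. $\square$

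*Proof of Theorem 1.* By (A.7), $\sqrt n\varrho(f_n)\lesssim\sqrt n\varrho(\Delta_n)+o_P(1)$. Sufficiency in both parts follows from (A.6), (A.1), Lemma A.3 and the central limit theorem, on taking $p$th roots.

For necessity, suppose that $T_n$ is tight. Put
$$e_n=n^{-1}\sum_{i\le n}g_{X_i},\qquad Y_n=F_n-G-e_n,\qquad S_n=\sqrt n\big(\|Y_n\|_p^p-\|D\|_p^p\big).$$
Then $S_n=p\|D\|_p^{p-1}T_n+o_P(1)$. Let primes denote the same quantities computed from $X_{n+1},\dots,X_{2n}$. Since $Y_{2n}=(Y_n+Y_n')/2$,
$$\Gamma_n=S_n+S_n'-\sqrt2S_{2n}=\sqrt n\int\big(|Y_n|^p+|Y_n'|^p-2|Y_{2n}|^p\big)\tag{A.10}$$
is tight and has a non-negative integrand. If $T_n$ has a centred normal limit, then $S_n+S_n'$ and $\sqrt2S_{2n}$ have the same limit. In that case $\Gamma_n=o_P(1)$ by Lemma A.1(i).

Take $n=2^j$. Consider the event that none of $U_1,\dots,U_n$ exceeds $1-2/n$, that exactly one of $U_{n+1},\dots,U_{2n}$ does, and that this one exceeds $1-1/n$. Its probability tends to $e^{-4}$. On this event, throughout $A_j^+$,
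$$Y_n=D+v-e_n,\qquad Y_n'=D+v-1/n-e_n',\qquad v\le2/n .$$
Where $|e_n|+|e_n'|\le1/(2n)$, the integrand of (A.10) is $\asymp b(D,1/n)$, by (A.3)–(A.5). Elsewhere $b(D,1/n)\lesssim b(D,e_n)+b(D,e_n')$. So, with probability bounded away from zero,
$$a_j^+\lesssim\Gamma_n+\sqrt n\varrho(e_n)+\sqrt n\varrho(e_n')=\Gamma_n+o_P(1).$$
The left side is deterministic. Treating the negative half-line likewise, we find that $a_j$ is bounded, and tends to zero in case (b). Lemma A.2 gives the conditions on $\tau$.

Lemma A.3 and (A.6) now show that the first sum in (A.1) is tight. Lemma A.1(ii) gives (C1). $\square$

### A.2 The bootstrap for $p>1$

The converse statements rest on a lemma about fixed samples. It bounds the nonlinear effect of the $k$ largest observations when the bootstrap law is concentrated.

**Lemma A.4.** *There is an absolute constant $\varepsilon_0\in(0,1/10)$ with the following property. Fix an integer $j\ge1$, $k=j^2$ and $K\ge1$. For infinitely many $n$, let a deterministic sample of size $n$, a cdf $\hat G_n$ and a Borel set $B_n\subset\{t\ge0:v(t)\le2/n\}$ be given. Suppose that:*

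1. *$k$ "outer" sample points exceed every $t\in B_n$, and the remaining "inner" points are at most every $t\in B_n$;*
2. *the empirical laws of the inner points are tight, and $\sqrt n\varrho(\hat G_n-G)\to0$;*
3. *$P^*\big(\big|\|F_n^*-\hat G_n\|_p-\rho_n\big|>K/\sqrt n\big)\le\varepsilon_0$ for some $\rho_n\in[0,K]$.*

*Then, with $C_p$ depending only on $p$,*
$$\limsup_n\sqrt n\int_{B_n}b\big(u-k/n,\sqrt k/n\big)\le C_pK^p .$$

*Proof.* We may assume $B_n\neq\emptyset$. The number $M$ of outer points in the resample is binomial with parameters $n$ and $k/n$. By the Poisson limit and Stirling's formula, there is an absolute $c\in(0,1)$ such that, for large $n$,
$$P^*(M=m)\ge c/j\qquad(k-j\le m<k+2j).$$
Take $\varepsilon_0=c/10$. Call $m$ bad if the event in condition 3 has probability greater than $1/5$ given $M=m$. At most $j/2$ values in the displayed range are bad. So one of the $j$ disjoint triples $\{m,m+j,m+2j\}$, $k-j\le m<k$, contains no bad value. Fix such an $m$.

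Independently and with replacement, draw outer points $\xi_1,\dots,\xi_{m+2j}$ and inner points $\zeta_1,\dots,\zeta_{n-m}$. Let $y+\hat G_n$ be the empirical cdf of $\xi_1,\dots,\xi_m$, of $\zeta_1,\dots,\zeta_{n-m-2j}$, and of $2j$ points at zero. Put
$$h=\frac1n\sum_{m<i\le m+j}1_{I_{\xi_i}},\qquad h'=\frac1n\sum_{m+j<i\le m+2j}1_{I_{\xi_i}} .$$
Subtracting $h$ or $h'$ from $y$ moves $j$ of the added zeros to outer points.

In each of $y$, $y-h$, $y-h'$ and $y-h-h'$, replace the remaining added zeros by unused $\zeta$'s. The results have the laws of $F_n^*-\hat G_n$ given $M=m$, $m+j$, $m+j$ and $m+2j$, respectively. Each replacement changes the norm by at most $|\zeta|^{1/p}/n$, which is $O_P(1/n)$ by condition 2. Thus, with probability at least $1/5-o(1)$, the four original functions all have norms within $2K/\sqrt n$ of $\rho_n$. For such an outcome,
$$\sqrt n\int\big(|y|^p-|y-h|^p-|y-h'|^p+|y-h-h'|^p\big)\le8p\,3^{p-1}K^p .$$

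The integrand is non-negative by convexity, since $h,h'\ge0$. Write $e=\hat G_n-G$. On $B_n$ we have $h=h'=j/n$ and $y=u-e-m/n$. By (A.4) and (A.5), the integrand there is at least $c_p\,b(u-e-k/n,j/n)$, for some $c_p>0$.

Finally, on $B_n$,
$$b(u-k/n,j/n)\le C_p'\,b(u-e-k/n,j/n)+C_{p,k}\,b(D,e).$$
Where $|e|\le1/n$, this follows from (A.4). Elsewhere, (A.3) and (A.4) bound the left side by $C_{p,k}b(D,1/n)\le C_{p,k}b(D,e)$. The contribution of the last term vanishes by condition 2. $\square$

*Proof of Theorem 3(a) and (b).* **Sufficiency.** We have $f_n^*=f_n+\Delta_n^*-(\hat G_n^*-\hat G_n)$. Under (C2), Lemma A.3 and (A.7) give $\sqrt n\{\varrho(f_n)+\varrho(f_n^*)\}=o_P(1)$. Apply (A.6) twice and use (A.1):
$$\sqrt n\big(\|D+f_n^*\|_p^p-\|D+f_n\|_p^p\big)=\frac{p\|D\|_p^{p-1}}{\sqrt n}\sum_i\big(\varphi(X_i^*)-\varphi(X_i)\big)+o_P(1).\tag{A.11}$$
This expansion does not use (C1). Under (C1), both norms tend to $\|D\|_p>0$. The bootstrap central limit theorem and the mean value theorem then give sufficiency in (a).

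Under (C3) and Assumption 3, the same errors tend to zero in $P^*$-probability for almost every sample. Also $\|D+f_n\|_p\to\|D\|_p$ almost surely, by (A.6) and the strong law for $H(X_i)$. This gives sufficiency in (b).

**Necessity in (a).** Let $\rho_n=\|F_n-\hat G_n\|_p$, which tends to $\|D\|_p$ in probability. The variable $\sqrt n(\|F_n^*-\hat G_n\|_p-\rho_n)$ differs from $T_n^*$ by at most $\sqrt n\|\hat G_n^*-\hat G_n\|_p$. Use the non-random limit, Assumption 2, and Chebyshev's inequality with $n^{-1}\sum|l(X_i)|^2\to E|l(X)|^2$. They give a constant $K$ for which condition 3 of Lemma A.4 holds with probability tending to one. For some deterministic $\eta_n\to0$, we also have
$$\sup|\Delta_n|+\sqrt n\varrho(\hat G_n-G)\le\eta_n$$
with probability tending to one.

Now fix a perfect square $k$ and let $n=2^i$. With probability tending to $e^{-2}/k!>0$, exactly $k$ of $U_1,\dots,U_n$ exceed $1-2/n$, and all of these exceed $1-1/n$. For each large $i$ we can therefore choose a sample having all these properties. Lemma A.4, with $B_n=A_i^+$, gives
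$$\limsup_i\sqrt n\int_{A_i^+}b(u-k/n,\sqrt k/n)\le C_pK^p,\tag{A.12}$$
where $K$ does not depend on $k$.

Uniformly in $k$,
$$b(u-k/n,\sqrt k/n)+b(u-4k/n,2\sqrt k/n)\gtrsim k^{\kappa-1}b(u,1/n).$$
For $p\le2$, this follows from $|u-k/n|+\sqrt k/n\le2k(u+1/n)$. For $p>2$, it follows from $\max(|u-k/n|,|u-4k/n|)\ge u/2$.

On $A_i^+$ we have $b(u,1/n)\asymp b(D,1/n)$. So (A.12), applied with $k$ and $4k$, yields $\limsup_ia_i^+\lesssim K^pk^{1-\kappa}$. Let $k\to\infty$ and treat the negative half-line likewise. Then $a_i\to0$, which gives (C2).

The expansion (A.11) is now available, and its left side is tight. Lemma A.1(ii) gives (C1).

**Necessity in (b).** By (a), conditions (C1) and (C2) hold. As above, there is a constant $K$ such that, almost surely, the probability bound in condition 3 holds for all large $n$ with $\rho_n=\|F_n-\hat G_n\|_p$.

Suppose that (C3) fails, say $E[\tau(X);X>0]=\infty$. Choose $\lambda_n\to\infty$ so slowly that the independent events
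$$O_n=\{X_n>0,\ \tau(X_n)>\lambda_nn\}$$
have $\sum P(O_n)=\infty$. They occur infinitely often almost surely. Let
$$E_n=\Big\{\max_{i<n}U_i\le1-1/n,\quad N_{n-1}\le20(n-1)v\text{ everywhere}\Big\}.$$
By (A.2), $P(E_n)\ge e^{-1}-1/10>1/4$. The event $E_n$ is independent of $O_n,O_{n+1},\dots$. As in the Feller–Chung lemma, decompose according to the last $n\in[n_0,n_1]$ at which $O_n$ occurs, and let $n_1\to\infty$. This gives $P(\bigcup_{n\ge n_0}E_n\cap O_n)\ge1/4$ for every $n_0$. So $E_n\cap O_n$ occurs infinitely often with positive probability.

Fix such an outcome for which Glivenko–Cantelli, Assumption 3 and the probability bound above hold. Restrict $n$ to the indices at which $E_n\cap O_n$ occurs. Conditions 1 and 2 of Lemma A.4 hold with $k=1$, outer point $X_n$, and $B_n=I_{X_n}\cap\{v\le1/n\}$.

It remains to bound $\rho_n$. The resample omits $X_n$ with probability at least $1/4$. Given this, Daniels' bound gives $N_n^*/n\le4N_{n-1}/(n-1)\le80v$ with probability at least $1/2$. Thus, with $P^*$-probability at least $1/8>\varepsilon_0$,
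$$\|F_n^*-\hat G_n\|_p\le80\|v\|_p+\|u\|_p+o(1).$$
Hence $\rho_n$ is bounded, and condition 3 holds after enlarging $K$.

Lemma A.4 and (A.4) give $\sqrt n\int_{B_n}b(D,1/n)=O(1)$. By Lemma A.3,
$$\sqrt n\int_{\{v>1/n\}}b(D,1/n)\le\sqrt n\varrho(\delta_n)\to0 .$$
Therefore $J_n(X_n)=O(1)$. But on $O_n$, (A.8) gives $J_n(X_n)\ge\lambda_n^{\kappa-1/2}\to\infty$, a contradiction. $\square$

### A.3 The case $p=1$

Now $w=\operatorname{sgn}D$. For $f\in L^1$,
$$\|D+f\|_1-\|D\|_1=\int_{\mathcal C}|f|+\int wf+R(f),\qquad R(f)=2\int_{\mathcal C^c}\big(w(D+f)\big)_-\ge0.\tag{A.13}$$

**Lemma A.5.** *Let $(f,e)$ be $(F_n-F,\hat G_n-G)$ or, under Assumption 2, $(F_n^*-F,\hat G_n^*-G)$. Then $\sqrt n\{R(f-e)-R(f)\}=o_P(1)$. If $\beta_n(K)$ is bounded for every $K$, then $\sqrt nR(f)=O_P(1)$. If $\beta_n(K)\to0$ for every $K$, then $\sqrt nR(f)=o_P(1)$.*

*Proof.* Since $R$ is Lipschitz on $L^1$, we may replace $e$ by its linear approximation. Then $|e|\le n^{-1/2}z_n|\dot G|$ with $z_n=O_P(1)$. The integrands of $R(f-e)$ and $R(f)$ differ by at most $2|e|$, and both vanish where $|f|+|e|<|D|$. Hence
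$$\sqrt n\,|R(f-e)-R(f)|\le2z_n\int|\dot G|\,1\big\{0<|D|\le\sup|f|+n^{-1/2}z_n|\dot G|\big\}.$$
As $\sup|f|=o_P(1)$, dominated convergence proves the first claim.

Let $N$ be $N_n$ or $N_n^*$, as appropriate. The integrand $B$ of $R(f)$ is $2(N/n-u)_+$ where $u>v$, and $2(u-N/n)_+$ where $u<v$. Thus
$$B\le2|f|\,1\{|f|>|D|\},\qquad\text{and}\qquad B\le2u\,1\{|f|>|D|\}\ \text{ where }u<v.\tag{A.14}$$
In both cases $EN=nv$ and $Ef^2\le2v/n$, so $E|f|\le2\delta_n$. Note that $\min(u,\delta_s)=\delta_s$ where $u>v$.

Fix $L\ge2$. By (A.2), $B$ vanishes on $\{u>Lv\}$ with probability at least $1-4/\sqrt L$.

At any other point of $\mathcal C^c$ we have $0<|D|\le Lv$. Let $i\ge0$ be the least integer such that $|D|\le L\delta_s$ for $s=n2^{-i}$. It exists because $\delta_s=v$ for small $s$. We claim that
$$EB\le8\cdot2^{-i}\min(u,\delta_s).$$
For $i=0$ this is immediate from (A.14). For $i\ge1$, minimality gives $|D|>L\delta_{2s}$. This forces $\delta_{2s}^2=v/(2s)$, and so $Ef^2\le4\cdot2^{-i}\delta_{2s}^2$. The claim follows from (A.14), Chebyshev's inequality and $\delta_{2s}\le\delta_s$.

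Integrating,
$$\sqrt n\,E\int_{\{u\le Lv\}\setminus\mathcal C}B\le8\sum_{i\ge0}2^{-i/2}\beta_{n2^{-i}}(L).$$
We have $\beta_s(L)\le\sqrt2\beta_{\lfloor s\rfloor}(L)$ for $s\ge1$, and $\beta_s(L)\le\|v\|_1$ for $s<1$. So the sum is bounded, or tends to zero, under the respective hypotheses. Since $L$ is arbitrary, the lemma follows. $\square$

*Proof of Theorems 2 and 3(c).* Let $Z_i$ be the copy of $Z$ built from $X_i$. By (A.13), Assumption 1 and Lemma A.5,
$$T_n=\int_{\mathcal C}\Big|n^{-1/2}\sum_iZ_i\Big|+n^{-1/2}\sum_i\varphi(X_i)+\sqrt nR(\Delta_n)+o_P(1).\tag{A.15}$$
Under (C1) and $\int_{\mathcal C}\sqrt v<\infty$, the sum of the first two terms converges weakly to $T$. Lemma A.5 then proves sufficiency in both parts of Theorem 2.

For necessity, let $\mathcal E_n(K)=\{v\ge1/n,\ |D|\le K\delta_n\}$. There is $c=c(K)>0$ such that, for large $n$, all $t\in\mathcal E_n(K)$ and both signs,
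$$P\big(\pm(F_n-G)(t)\ge\min(u,\delta_n)(t)\big)\ge c.\tag{A.16}$$
To see this, put $\lambda=nv(t)\in[1,n/2]$, so that $|nu(t)-\lambda|\le K\sqrt\lambda$. It suffices to bound from below the probabilities of
$$N_n(t)\ge\lambda+(K+1)\sqrt\lambda\qquad\text{and}\qquad N_n(t)\le\big(\lambda-(K+1)\sqrt\lambda\big)_+ .$$
Any sequence of such $\lambda$ has a subsequence tending to infinity or to a finite positive limit. The normal or the Poisson limit, respectively, keeps both probabilities away from zero. This proves (A.16).

Put $\tilde\beta_n(K)=\sqrt n\int_{\mathcal E_n(K)\setminus\mathcal C}\min(u,\delta_n)$. Split $\{0<v<1/n\}$ into the sets $\{1/m\le v<2/m\}$ with $m=2^in$, $i\ge1$. On each of them $v/2\le\delta_m\le v$. Hence
$$\beta_n(K)\le\tilde\beta_n(K)+2\sum_{i\ge1}2^{-i/2}\tilde\beta_{2^in}(2K).\tag{A.17}$$

Suppose that $T_n$ is tight. By the triangle inequality, so is $\sqrt n(\|F_n-G\|_1-\|D\|_1)$. Therefore (A.10), with $p=1$ and $Y_n=F_n-G$, is tight. At each point of $\mathcal E_n(K)$, its integrand is at least $2\min(u,\delta_n)$ with probability at least $c^2$. By Lemma A.1(iii),
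$$\sqrt n\int_{\mathcal E_n(K)}\min(u,\delta_n)=\int_{\mathcal C\cap\{v\ge1/n\}}\sqrt v+\tilde\beta_n(K)$$
is bounded. Thus $\int_{\mathcal C}\sqrt v<\infty$, and $\beta_n(K)$ is bounded by (A.17). The first and third terms of (A.15) are then tight, so the second is too. Lemma A.1(ii) gives (C1).

If moreover $T_n\to_wT$, then (A.15) and Lemma A.1(i) give $\sqrt nR(\Delta_n)=o_P(1)$. By (A.16) and Lemma A.1(iii), $\sqrt nR(\Delta_n)\ge c\tilde\beta_n(K)$ with probability at least $c/2$. So $\tilde\beta_n(K)\to0$ for every $K$, and (A.17) completes the proof of Theorem 2.

In Theorem 3(c), the hypothesis on $Z$ gives $\sqrt n\int_{\mathcal C}(|f_n|+|f_n^*|)=o_P(1)$. Subtract (A.13) for $f_n$ from (A.13) for $f_n^*$. By Lemma A.5, $T_n^*$ equals the second normalized sum in (A.1) up to $o_P(1)$. The bootstrap central limit theorem finishes the proof. $\square$

### A.4 The corollaries

*Proof of Corollary 1.* The rule rejects when $T_n<q_n^*+\sqrt n(\epsilon-\|D\|_p)$. Here $T_n\to_wN(0,\sigma^2)$, and $q_n^*$ tends in probability to the $\alpha$-quantile of that law. $\square$

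*Proof of Corollary 2.* (a) For $t\in I_x\setminus\{0\}$ we have $|x|^{-r}\le|D(t)|+|x|^{-r}\lesssim|t|^{-r}$. Since $r(p-2)=1-3r/2<1$, the $(p-2)$th powers of both bounds have integrals of order $|x|^{3r/2}$ over $I_x$. Hence $J_{|x|^r}(x)\asymp1$, and (A.8) gives $\tau(x)\asymp|x|^r$.

(b) Let $z=u+v$. It dominates $|D|$, decreases in $|t|$ on each half-line, and satisfies $\int|t|z^{2p-1}<\infty$. Monotonicity gives $z(t)=o(|t|^{-r})$. So (a) yields (C2) and the assertion about (C3).

For (C1), put $\psi(t)=\int_0^1z(yt)^{p-1}dy$. By Fubini's theorem,
$$EH(X)^2\lesssim E\Big(\int_{I_X}z^{p-1}\Big)^2\le2\int z(t)^p\psi(t)\,|t|\,dt .$$
Let $q=(2p-1)/(p-1)>2$. In $L^q(|t|dt)$, Minkowski's inequality gives the Hardy bound
$$\|\psi\|\le\|z^{p-1}\|\int_0^1y^{-2/q}dy<\infty.$$
The function $z^p$ belongs to the conjugate space $L^{(2p-1)/p}(|t|dt)$. Hölder's inequality proves (C1).

(c) For $|t|\ge t_0$, say, we have $(1-c)v\le|D|\le v$, and $D$ does not change sign on either tail. Hence (C1) implies
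$$\infty>E\Big(\int_{I_X}v^{p-1}\Big)^2=2\int v(t)^p\Big(\int_{I_t}v^{p-1}\Big)dt\ge2\Lambda(F).$$
Conversely, let $\Lambda(F)<\infty$. Then $\Lambda(G)<\infty$, and (b) applies if $p>1$.

If $p=1$, then $EX^2<\infty$, and $|H(x)|\le|x|$ gives (C1). The set $\mathcal C\cap\{v>0\}$ is bounded, so $\int_{\mathcal C}\sqrt v<\infty$. The part of $\beta_n(K)$ from $[-t_0,t_0]$ tends to zero by dominated convergence. Outside that interval, $|D|\le K\delta_n$ forces $v\le K'/n$, where $K'=K^2/(1-c)^2$. For each $\eta>0$, this part is at most
$$\sqrt n\int\min(v,K'/n)\le2K'\eta+\sqrt n\int_{|t|>\eta\sqrt n}v=2K'\eta+o(1),$$
because $v(t)=o(t^{-2})$. Thus $\beta_n(K)\to0$. $\square$
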